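# A Short Proof of the Well-Posedness of a Parametric Spectral Estimation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the problem of matching a given state covariance with a spectral density of the form $\psi(G^*\Lambda G)^{-1}$, where $G$ is a filter bank and $\psi$ is a scalar prior. Zhu showed that the unique solution parameter $\Lambda$ is a $C^1$ function of the prior. We give a short proof that includes existence and uniqueness and yields $C^\infty$ dependence on the prior and the covariance jointly. The moment map lies between two multiples of the map with constant prior, and the latter has an explicit continuous inverse. This observation replaces the analysis at infinity and at the boundary of the parameter set in earlier proofs. The same inverse gives the smoothness of spectral factorization without a Riccati equation. Convergence of the associated continuation solver then follows from a contraction estimate.

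## I. Introduction

In the "THREE" approach to spectral estimation [2], [3], a stationary signal drives a bank of filters, and one seeks an input spectrum that reproduces the covariance of the filter state. This generalized moment problem usually has many solutions, and a prior density is used to select one. Its prototype is rational covariance extension, for which existence is due to Georgiou [4], and uniqueness and well-posedness to Byrnes, Lindquist, Gusev, and Matveev [5].

For multivariate signals with a scalar prior, Zhu [1, Theorem 1] proved that the solution parameter is continuously differentiable in the prior. The last step of that proof is the implicit function theorem. The global part, namely that there is exactly one solution for all data, is taken from [6]. There it is deduced from Hadamard's global inverse function theorem and a properness theorem of Ferrante, Pavon, and Zorzi [7].

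Existence has also been obtained by minimizing a dual functional [3], [8], [9], by integrating a differential equation [10], and by degree theory [11]. These approaches share two tasks. One must show that the parameter cannot escape to infinity, and also that it cannot approach a point where $G^*\Lambda G$ is singular somewhere on the unit circle.

The proof given here avoids both tasks. Write $f(\psi,\Lambda)$ for the moment map and $\mathbf 1$ for the constant prior. Positivity of the integrand gives

$$(\min\psi)\,f(\mathbf 1,\Lambda)\le f(\psi,\Lambda)\le(\max\psi)\,f(\mathbf 1,\Lambda).\tag{1}$$

Thus the equation $f(\psi,\Lambda)=\Sigma$ confines $f(\mathbf 1,\Lambda)$ to a compact set of positive definite matrices. Georgiou's maximum entropy formula [12] recovers $\Lambda$ continuously from $f(\mathbf 1,\Lambda)$, so $\Lambda$ is confined to a compact set of admissible parameters. We verify the formula directly. Apart from elementary linear algebra and analysis, the only result used without proof is the local implicit function theorem.

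The individual ingredients are known. Lemma 1 below is the usual Hessian computation, as in [6, Proposition 4] and [7]. Lemma 2 is Georgiou's formula, which serves in [1] to initialize the solver. Deformation to the constant prior is used in [1], [4], [11], [13]. The comparisons in (1) occur in the proof of [11, Lemma 2], where they give dominated convergence and blow-up at the boundary. Our contribution is to obtain compactness by combining (1) with the explicit inverse, a step for which we know no earlier reference.

Section II formulates the problem. Section III proves the main theorem and transfers it to spectral factors. Section IV proves the convergence theorem [1, Theorem 4] for the continuation solver.

### Notations

The unit circle is $\mathbb T$, and $\int$ denotes integration over $\mathbb T$ against $d\theta/2\pi$. The real space $\mathfrak H_n$ of $n\times n$ Hermitian matrices carries the inner product $\operatorname{tr}(XY)$ and the positive semidefinite order. We write $X^{-*}=(X^{-1})^*$, and $\|\cdot\|_F$ is the Frobenius norm. Spaces of continuous functions carry the maximum norm. The strictly positive functions form an open convex subset $C_+(\mathbb T)$ of the real Banach space $C(\mathbb T)$. "Smooth" means $C^\infty$ in the Fréchet sense, and $f_j'$ is the partial derivative of $f$ in its $j$th argument.

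## II. Problem formulation

The assumptions are those of [1]. The matrix $A\in\mathbb C^{n\times n}$ is stable, meaning that its eigenvalues lie in the open unit disk. The matrix $B\in\mathbb C^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. The filter bank

$$G(z)=(zI-A)^{-1}B=\sum_{k\ge0}z^{-k-1}A^kB$$

has rank $m$ at every point of $\mathbb T$. By reachability, for $w\in\mathbb C^n$,

$$w^*G\equiv0\ \text{ on }\mathbb T\quad\Longrightarrow\quad w=0.\tag{2}$$

For $\Phi\in C(\mathbb T;\mathfrak H_m)$ and $X\in\mathfrak H_n$, put

$$\Gamma(\Phi)=\int G\Phi G^*,\qquad Q_X=G^*XG.$$

Let $\mathcal V=\operatorname{Range}\Gamma$, and let $\Pi$ be the orthogonal projection of $\mathfrak H_n$ onto $\mathcal V$. Since $\operatorname{tr}(X\Gamma(\Phi))=\int\operatorname{tr}(Q_X\Phi)$, we have $Q_X\equiv0$ if and only if $X\perp\mathcal V$. Hence

$$Q_{\Pi X}=Q_X,\qquad\text{and}\qquad X\mapsto Q_X\text{ is injective on }\mathcal V.\tag{3}$$

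The admissible covariances and parameters form the open subsets

$$\mathcal V_+=\{\Sigma\in\mathcal V:\Sigma>0\},\qquad \mathscr L=\{\Lambda\in\mathcal V:Q_\Lambda>0\text{ on }\mathbb T\}$$

of $\mathcal V$. They are denoted by $\operatorname{Range}_+\Gamma$ and $\mathscr L_+^\Gamma$ in [1]. By (2), $\Gamma$ sends positive definite functions into $\mathcal V_+$. In particular, $\mathcal V_+$ is nonempty and we can define the moment map

$$f:C_+(\mathbb T)\times\mathscr L\to\mathcal V_+,\qquad f(\psi,\Lambda)=\int\psi\,GQ_\Lambda^{-1}G^*.$$

It satisfies (1) because $GQ_\Lambda^{-1}G^*\ge0$ pointwise.

**Problem 1.** Given $\psi\in C_+(\mathbb T)$ and $\Sigma\in\mathcal V_+$, find $\Lambda\in\mathscr L$ such that $f(\psi,\Lambda)=\Sigma$.

## III. Well-posedness

### A. Proof of existence, uniqueness, and smooth dependence

We use the implicit function theorem in the following form [14, Ch. I, Theorem 5.9]. Let $\mathcal X,\mathcal Y$ be Banach spaces, and let $R$ be a smooth map from an open subset of $\mathcal X\times\mathcal Y$ to $\mathcal Y$. If $R(x_0,y_0)=0$ and $R_2'(x_0,y_0)$ is an isomorphism, then there is a smooth map $u$ on a neighborhood of $x_0$ with $u(x_0)=y_0$ and $R(x,u(x))=0$.

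Two lemmas are needed. The first obtains uniqueness and nonsingularity from a single computation.

**Lemma 1.** *The map $f$ is smooth. For every $\psi\in C_+(\mathbb T)$, the map $f(\psi,\cdot)$ is injective, and its derivative $f_2'(\psi,\Lambda):\mathcal V\to\mathcal V$ is invertible at every $\Lambda\in\mathscr L$.*

*Proof.* By the Neumann series, inversion is smooth on the invertible elements of the Banach algebra $C(\mathbb T;\mathbb C^{m\times m})$, with derivative $\Delta\mapsto-Q^{-1}\Delta Q^{-1}$ at $Q$. The map $f$ is composed of the bounded linear map $\Lambda\mapsto Q_\Lambda$, this inversion, and the bounded bilinear map $(\psi,\Phi)\mapsto\int\psi G\Phi G^*$. It is therefore smooth.

For $\Lambda,\Lambda'\in\mathscr L$ and $X\in\mathcal V$, set

$$T_{\Lambda,\Lambda'}(X)=\int\psi\,GQ_\Lambda^{-1}Q_XQ_{\Lambda'}^{-1}G^*.$$

Then

$$f(\psi,\Lambda)-f(\psi,\Lambda')=T_{\Lambda,\Lambda'}(\Lambda'-\Lambda),\qquad f_2'(\psi,\Lambda)=-T_{\Lambda,\Lambda}.$$

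If $X\ne0$, then (3) gives

$$\operatorname{tr}\big(X\,T_{\Lambda,\Lambda'}(X)\big)=\int\psi\,\big\|Q_\Lambda^{-1/2}Q_XQ_{\Lambda'}^{-1/2}\big\|_F^2>0.$$

So every $T_{\Lambda,\Lambda'}$ is injective. Both remaining claims follow, since $\mathcal V$ is finite-dimensional. ∎

The second lemma solves Problem 1 for the constant prior. In preparation, take any $C\in\mathbb C^{m\times n}$ with $CB$ invertible, and put

$$K=B(CB)^{-1},\qquad P=I-KC,\qquad F=PA.\tag{4}$$

From $PB=0$ and $AG=zG-B$ we get

$$FG=zPG,\qquad\text{that is,}\qquad(zI-F)G=zKCG.\tag{5}$$

If $F$ is stable, then $(zI-F)G$ has rank $m$ on $\mathbb T$. In that case $CG$ is invertible on $\mathbb T$, and

$$G(CG)^{-1}=z(zI-F)^{-1}K=\sum_{k\ge0}z^{-k}F^kK.\tag{6}$$

For $S\in\mathcal V_+$, write $B^*S^{-1}B=L^*L$, where $L$ is the unique lower triangular factor with positive diagonal (the right Cholesky factor). Define

$$c(S)=L^{-*}B^*S^{-1},$$

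$$\lambda(S)=\Pi\big(c(S)^*c(S)\big)=\Pi\big(S^{-1}B(B^*S^{-1}B)^{-1}B^*S^{-1}\big).$$

The last expression shows that $\lambda$ is continuous on $\mathcal V_+$. The next statement is due to Georgiou [12]. The proof adapts the classical Lyapunov argument for the stability of a linear predictor.

**Lemma 2.** *For $S\in\mathcal V_+$, the matrix $C=c(S)$ has $CB=L$, and the corresponding $F$ in (4) is stable. Moreover, $\lambda(S)\in\mathscr L$ and $f(\mathbf 1,\lambda(S))=S$.*

*Proof.* The definition of $C$ gives $CB=L$ and $SC^*=BL^{-1}=K$. Hence $CSC^*=CK=I$, and expanding the product gives $PSP^*=S-KK^*$. Now $S=\int G\Phi G^*$ for some Hermitian $\Phi$, which need not be positive. So the first identity in (5) gives $FSF^*=PSP^*$, and therefore

$$S=FSF^*+KK^*.\tag{7}$$

Suppose that $w^*F=\mu w^*$ with $|\mu|\ge1$. By (7),

$$\|K^*w\|^2=(1-|\mu|^2)\,w^*Sw\le0,$$

so $w^*K=0$. Then (5) gives $(z-\mu)w^*G\equiv0$, and $w=0$ by continuity and (2). Thus $F$ is stable.

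It follows that $CG$ is invertible on $\mathbb T$, so $Q_{\lambda(S)}=(CG)^*(CG)>0$ by (3). Finally, (6), Parseval's identity, and iteration of (7) give

$$f(\mathbf 1,\lambda(S))=\int G(CG)^{-1}(CG)^{-*}G^*=\sum_{k\ge0}F^kKK^*(F^*)^k=S.\qquad∎$$

Since $f(\mathbf 1,\cdot)$ is injective, its right inverse $\lambda$ is also a left inverse:

$$\Lambda=\lambda\big(f(\mathbf 1,\Lambda)\big)\qquad\text{for all }\Lambda\in\mathscr L.\tag{8}$$

We can now prove the main result. Holding $\Sigma$ fixed in it gives [1, Theorem 1].

**Theorem 1.** *For every $(\psi,\Sigma)\in C_+(\mathbb T)\times\mathcal V_+$, Problem 1 has exactly one solution $\Lambda=s(\psi,\Sigma)$. The map $s:C_+(\mathbb T)\times\mathcal V_+\to\mathscr L$ is smooth.*

*Proof.* Let $\mathcal D=C_+(\mathbb T)\times\mathcal V_+$, and let $\mathcal E\subset\mathcal D$ be the set of data for which a solution exists. By Lemma 2, $\mathcal E$ is nonempty. By Lemma 1, solutions are unique, and the implicit function theorem applies to $f(\psi,\Lambda)-\Sigma$ at each of them. Hence $\mathcal E$ is open and $s$ is smooth on $\mathcal E$. As $\mathcal D$ is convex, and so connected, it remains to show that $\mathcal E$ is closed in $\mathcal D$.

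Suppose that $f(\psi_k,\Lambda_k)=\Sigma_k$ and $(\psi_k,\Sigma_k)\to(\psi,\Sigma)\in\mathcal D$. By (1), the matrices $S_k=f(\mathbf 1,\Lambda_k)$ satisfy

$$\frac{\Sigma_k}{\max\psi_k}\le S_k\le\frac{\Sigma_k}{\min\psi_k}.$$

They are therefore bounded, and a subsequence converges to some $S\in\mathcal V$ with $S\ge\Sigma/\max\psi>0$. Along this subsequence, (8) and Lemma 2 give

$$\Lambda_k=\lambda(S_k)\to\lambda(S)\in\mathscr L.$$

By continuity, $f(\psi,\lambda(S))=\Sigma$, so $(\psi,\Sigma)\in\mathcal E$. ∎

This completes the proof of the main theorem. The rest of the paper derives the companion results of [1].

### B. Passage to the spectral factor

Let $\mathfrak C$ be the real vector space of matrices $C\in\mathbb C^{m\times n}$ such that $CB$ is lower triangular with real diagonal. Let $\mathscr C_+$ be the open subset on which this diagonal is positive and $F=A-B(CB)^{-1}CA$ is stable. For $C\in\mathscr C_+$, put $q(C)=\Pi(C^*C)$. We saw before (6) that $CG$ is invertible on $\mathbb T$. Hence $Q_{q(C)}=(CG)^*(CG)>0$, and $q(C)\in\mathscr L$.

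Inverting $q$ is a spectral factorization problem. In [8] the inverse is constructed from a Riccati equation. In [6] it is shown to be $C^1$ by Hadamard's theorem, and this result is quoted as [1, Theorem 2]. Lemma 2 provides a formula for the inverse.

**Theorem 2.** *The map $q:\mathscr C_+\to\mathscr L$ is a smooth diffeomorphism with inverse*

$$h(\Lambda)=c\big(f(\mathbf 1,\Lambda)\big).$$

*Proof.* By Lemma 2, $h$ takes values in $\mathscr C_+$. The map $q$ is quadratic, hence smooth. The map $h$ is smooth because $f$ is smooth and a Cholesky factor is computed by arithmetic operations and square roots of positive numbers. Identity (8) says that $q\circ h$ is the identity.

Conversely, let $C\in\mathscr C_+$ and $S=f(\mathbf 1,q(C))$. By (6),

$$SC^*=\int G(CG)^{-1}(CG)^{-*}(CG)^*=\int G(CG)^{-1}=B(CB)^{-1}.$$

Thus $C=(CB)^{-*}B^*S^{-1}$. Multiplying by $B$ on the right shows that $(CB)^*(CB)=B^*S^{-1}B$. By uniqueness of the Cholesky factor, $C=c(S)=h(q(C))$. ∎

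Set $g(\psi,C)=f(\psi,q(C))$. Composing the maps in Theorems 1 and 2 gives the following statement, which contains [1, Corollary 1].

**Corollary 1.** *For each $\psi\in C_+(\mathbb T)$, the map $g(\psi,\cdot):\mathscr C_+\to\mathcal V_+$ is a smooth diffeomorphism. The solution $C=h(s(\psi,\Sigma))$ of $g(\psi,C)=\Sigma$ is jointly smooth in $(\psi,\Sigma)$.*

## IV. The continuation solver

Fix $\psi\in C_+(\mathbb T)$ and $\Sigma\in\mathcal V_+$. The prior $p(t)=(1-t)\mathbf 1+t\psi$ is positive for all $t$ in an open interval containing $[0,1]$. For such $t$ and $y\in\mathscr C_+$, put

$$H(t,y)=g(p(t),y)-\Sigma.$$

By Corollary 1, $H(t,\cdot)$ has a unique zero $y(t)$, which is smooth in $t$, and $H_2'$ is invertible everywhere. Lemma 2 gives $y(0)=c(\Sigma)$. The vector field and the Newton map

$$v(t,y)=-H_2'(t,y)^{-1}H_1'(t,y),\qquad N(t,y)=y-H_2'(t,y)^{-1}H(t,y)$$

are smooth. Differentiating $H(t,y(t))=0$ gives $y'(t)=v(t,y(t))$.

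The solver of [1] is the following predictor-corrector method (see also [15]). We shorten the last step if necessary, so that it ends at $t=1$.

**Algorithm 1.** Choose $\delta>0$. Set $t_k=\min\{1,k\delta\}$ and $y_0=c(\Sigma)$. For $k=0,\dots,\lceil1/\delta\rceil-1$:

1. *Predictor.* Compute $\hat y_{k+1}=y_k+(t_{k+1}-t_k)\,v(t_k,y_k)$.
2. *Corrector.* Iterate $N(t_{k+1},\cdot)$ starting from $\hat y_{k+1}$, and let $y_{k+1}$ be the limit.

### A. Convergence analysis

The analysis in [1] uses the Kantorovich theorem. It is enough to observe that Newton's map contracts uniformly near the compact solution path, which is a classical argument for continuation methods (cf. [16, Ch. 10]).

**Theorem 3.** *There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, all iterates of Algorithm 1 lie in $\mathscr C_+$ and the corrector at $t_k$ converges to $y(t_k)$. The algorithm thus returns $y(1)$ after $\lceil1/\delta\rceil$ predictor-corrector steps. The last corrector still converges to $y(1)$ if each earlier one is stopped after any positive number of Newton iterations.*

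*Proof.* Since $H(t,y(t))=0$, we have $N(t,y(t))=y(t)$ and, by the product rule, $N_2'(t,y(t))=0$. By continuity and compactness of $[0,1]$, there is $r>0$ such that $y\in\mathscr C_+$ and $\|N_2'(t,y)\|\le1/2$ throughout the compact set

$$\mathcal K=\{(t,y)\in[0,1]\times\mathfrak C:\|y-y(t)\|\le r\}.$$

The mean value inequality gives

$$\|N(t,y)-y(t)\|\le\tfrac12\|y-y(t)\|\qquad\text{on }\mathcal K.\tag{9}$$

Let $M>0$ be a bound for $\|v\|$ on $\mathcal K$. It also bounds $\|y'\|$ on $[0,1]$. Take $\delta_0=r/(4M)$.

Suppose that $\|y_k-y(t_k)\|\le r/2$, as is the case for $k=0$. Then

$$\begin{aligned}\|\hat y_{k+1}-y(t_{k+1})\|&\le\|\hat y_{k+1}-y_k\|+\|y_k-y(t_k)\|+\|y(t_k)-y(t_{k+1})\|\\&\le M\delta+r/2+M\delta\le r.\end{aligned}$$

By (9), the $j$th Newton iterate lies within $2^{-j}r$ of $y(t_{k+1})$. The iterates therefore stay in $\mathscr C_+$ and converge to $y(t_{k+1})$. Their limit, and each iterate with $j\ge1$, lies within $r/2$ of $y(t_{k+1})$. Induction on $k$ proves all the claims. ∎

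## V. Conclusions

Well-posedness of the parametric spectral estimation problem follows from a positivity computation, the explicit solution for the constant prior, and the comparison (1). No dual functional, boundary estimate, Riccati equation, or global inverse function theorem is needed. The explicit solution also inverts the spectral factorization map, and so supplies the regularity required by the continuation solver.

The positivity computation in Lemma 1 uses the fact that the prior is scalar. The argument therefore does not address the uniqueness question for matrix-valued priors raised in [1], [6], [11].

## References

[1] B. Zhu, "On the well-posedness of a parametric spectral estimation problem and its numerical solution," arXiv:1802.09330, 2018.

[2] C. I. Byrnes, T. T. Georgiou, and A. Lindquist, "A new approach to spectral estimation: A tunable high-resolution spectral estimator," *IEEE Trans. Signal Process.*, vol. 48, no. 11, pp. 3189–3205, 2000.

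[3] T. T. Georgiou and A. Lindquist, "Kullback–Leibler approximation of spectral density functions," *IEEE Trans. Inform. Theory*, vol. 49, no. 11, pp. 2910–2917, 2003.

[4] T. T. Georgiou, "Realization of power spectra from partial covariance sequences," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 35, no. 4, pp. 438–449, 1987.

[5] C. I. Byrnes, A. Lindquist, S. V. Gusev, and A. S. Matveev, "A complete parameterization of all positive rational extensions of a covariance sequence," *IEEE Trans. Automat. Control*, vol. 40, no. 11, pp. 1841–1857, 1995.

[6] B. Zhu, "On a parametric spectral estimation problem," 18th IFAC Symposium on System Identification, 2018; arXiv:1712.07970.

[7] A. Ferrante, M. Pavon, and M. Zorzi, "Application of a global inverse function theorem of Byrnes and Lindquist to a multivariable moment problem with complexity constraint," in *Three Decades of Progress in Control Sciences*. Springer, 2010, pp. 153–167.

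[8] E. Avventi, "Spectral moment problems: Generalizations, implementation and tuning," Ph.D. dissertation, KTH Royal Institute of Technology, Stockholm, 2011.

[9] A. Ferrante, M. Pavon, and F. Ramponi, "Further results on the Byrnes–Georgiou–Lindquist generalized moment problem," in *Modeling, Estimation and Control*. Springer, 2007, pp. 73–83.

[10] T. T. Georgiou, "Relative entropy and the multivariable multidimensional moment problem," *IEEE Trans. Inform. Theory*, vol. 52, no. 3, pp. 1052–1066, 2006.

[11] B. Zhu and G. Baggio, "On the existence of a solution to a spectral estimation problem à la Byrnes–Georgiou–Lindquist," arXiv:1709.09012, 2017.

[12] T. T. Georgiou, "Spectral analysis based on the state covariance: The maximum entropy spectrum and linear fractional parametrization," *IEEE Trans. Automat. Control*, vol. 47, no. 11, pp. 1811–1823, 2002.

[13] P. Enqvist, "A homotopy approach to rational covariance extension with degree constraint," *Int. J. Appl. Math. Comput. Sci.*, vol. 11, no. 5, pp. 1173–1201, 2001.

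[14] S. Lang, *Fundamentals of Differential Geometry*. Springer, 1999.

[15] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. SIAM, 2000.
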